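# Distributed Asynchronous Optimal Routing with Heavy-Tailed Flow Transients

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Tsitsiklis and Bertsekas proved that asynchronous gradient projection routing with a small constant step size is asymptotically optimal if the flow transients caused by routing updates decay geometrically. We show that transients which decrease monotonically to zero need no rate of decay: it suffices that all but a small fixed fraction of each update takes effect within a bounded time. The algorithm and the other assumptions are unchanged (convex link costs with Lipschitz derivatives, bounded communication delays, bounded time between updates). Our theorem contains theirs, admits transients of infinite mean duration, and gives convergence of the path flows. Examples show that neither the monotonicity nor the smallness of the fraction can simply be omitted.**

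## I. INTRODUCTION

Optimal routing in a data network is commonly posed as the minimization of a cost

$$\sum_\ell D^\ell(F^\ell),$$

where $F^\ell$ is the traffic on link $\ell$ and $D^\ell$ is convex [1], [2]. Each origin–destination (OD) pair divides its traffic among several paths. In the algorithm of Tsitsiklis and Bertsekas [1], links report their measured flows, and each origin occasionally takes a gradient projection step based on the reports it holds. The main theorem of [1] says that, for a small constant step size, the cost tends to its minimum. It rests on three restrictions.

1) *Bounded asynchronism.* Communication delays and the times between updates are bounded. An example in [1] shows that convergence can fail if communication is delayed without bound.

2) *Geometric settling.* The actual flows approach the desired ones at a geometric rate, and measurements are averaged over a bounded window.

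3) *Constant input rates.* The traffic offered by each OD pair does not change.

This paper is mainly about the second restriction. A virtual circuit normally keeps its path until it terminates, so settling is governed by the holding time $X$ of a circuit. In steady state, the fraction of circuits of age $j$ is $\Pr(X>j)/\mathbb E[X]$. Geometric settling therefore requires an exponentially bounded tail for $X$, and even a finite mean age requires $\mathbb E[X^2]<\infty$. Traffic measurements point instead to durations with infinite variance [3], [4].

We keep restriction 1) and replace restriction 2) by a condition on the total variation of the late part of each transient. Geometric settling satisfies this condition. So does any monotone settling in which a fraction $1-\epsilon^*$ of each update takes effect within a time $\tau$ and the rest takes effect eventually. The number $\epsilon^*>0$ does not depend on the costs or the input rates. For convex link costs with Lipschitz derivatives, we prove that a small constant step size then drives the path flows to an optimal routing. The admissible step size depends on a quantile of the settling time, whose moments may all be infinite. The constants in our proof are too pessimistic for design, so the result should be read as qualitative.

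Section II reviews related work. Section III gives the model, the main theorem, and two examples that mark its limits. Section IV relaxes restriction 3). The proofs are in the Appendix.

## II. ASYNCHRONOUS ALGORITHMS WITH UNBOUNDED MEMORY

The general theory for bounded delays is developed in [5] and [6]. For the algorithm of [1], Luo and Tseng [7] proved linear convergence of the path flows when the link costs are strongly convex. Random arrivals and departures of circuits are studied, also for strongly convex costs, in [8].

For general convex costs, there are two main ways of allowing unbounded delays. The first keeps a constant step size and builds a Lyapunov function containing a weighted sum of squares of past steps. The closest results of this kind are those of Hannah and Yin [9] and of Sun, Hannah, and Yin [10]. Their constant step size theorems for random delays impose tail conditions stronger than a finite mean. Example 2 below exhibits a corresponding barrier in our model: no argument that uses only the size of the transients can pass a finite mean.

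The second way changes the algorithm. One may let the step size vanish [11], adapt it to the measured delay [9], [10], [12], or discard stale gradients. By discarding, Attia, Gaash, and Koren [13] obtain bounds in terms of a delay quantile. That option is not available here, because old and new traffic are added together in each link measurement. Constant step sizes also tolerate arbitrarily large delays when a fixed set of workers supplies gradients that are each used once [14]. There, however, the average delay is bounded by the number of workers.

We estimate the sum of the step lengths instead of the sum of their squares. Length bounds are known for gradient trajectories of a fixed convex function [15]–[17]. We need a bound that survives perturbation. Proposition A.1 states that, for separable convex costs, the length of a descent trajectory interrupted by arbitrary jumps is at most a constant times its diameter plus a constant times the total length of the jumps. The jumps may also move the equality constraints. Old traffic produces jumps whose total length is a small fraction of the length of the trajectory itself, and a small gain argument [18] finishes the proof.

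Several ingredients of that proposition are borrowed. Lemma 1 uses the sign argument behind the bound on scaled projections [19], and is akin to the sensitivity results for network flows in [20]. Lemma 2 reparametrizes cost levels, as in the Kurdyka–Łojasiewicz method [21]. The final induction uses a covering of Vitali–Whitney type.

## III. THE ROUTING MODEL

Apart from the transients, the model is that of [1]. OD pair $w$ has an input rate $r_w>0$ and a finite set $P_w$ of loop-free paths. Its vector of path flows lies in the simplex

$$G_w=\Big\{x_w\ge0:\ \sum_{p\in P_w}x_p=r_w\Big\}.$$

Let $G=\prod_wG_w$ and $R=\sum_wr_w$. With $E$ the link–path incidence matrix, the link flows are $F=Ex$ and the cost is

$$D(x)=\sum_\ell D^\ell\big((Ex)^\ell\big).\tag{3.1}$$

Each $D^\ell$ is convex on $[0,R]$, and its derivative has Lipschitz constant $L$. We extend it affinely to the real line, keeping these properties. Norms are Euclidean.

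We distinguish the *desired* flows $\bar x(n)\in G$ from the *actual* flows $x(n)$. At each time $n$ in a set $T_w$, the origin of $w$ computes

$$\bar x_w(n+1)=\arg\min_{q\in G_w}\Big\{\langle\lambda_w(n),q-\bar x_w(n)\rangle+\frac1{2\gamma}\big\langle q-\bar x_w(n),M_w(n)(q-\bar x_w(n))\big\rangle\Big\}.\tag{3.2}$$

At other times $\bar x_w$ is unchanged. Here $\gamma>0$ is the step size, and the symmetric matrices $M_w(n)$ satisfy $0<\delta I\le M_w(n)\le\Delta I$. Any $B$ consecutive times include an element of $T_w$. The gradient estimate is

$$\lambda_p(n)=\sum_{\ell\in p}(D^\ell)'\big(\hat F_w^\ell(n)\big),\qquad p\in P_w,\tag{3.3}$$

where $\hat F^\ell_w(n)$ is any convex combination of the link reports $\tilde F^\ell(m)$, $n-C\le m\le n$.

The algorithm starts at a time $n_0\ge0$, and $\bar x(0),\dots,\bar x(n_0)\in G$ are arbitrary. All sequences are constant for $n\le0$. We write

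$$s(k)=\bar x(k+1)-\bar x(k),\qquad V_0=\sum_{k<n_0}\|s(k)\|.$$

Let $\theta_p(n,k)$ be the fraction of the update $s_p(k)$ that has not taken effect at time $n$. Let $\theta_p^\ell(n,k)$ be the fraction that is not yet visible in the report of link $\ell$. Thus

$$x_p(n)=\bar x_p(n)-\sum_{k=0}^{n-1}\theta_p(n,k)s_p(k),\tag{3.4}$$

$$\tilde F^\ell(n)=\sum_{p\ni\ell}\Big[\bar x_p(n)-\sum_{k=0}^{n-1}\theta^\ell_p(n,k)s_p(k)\Big].\tag{3.5}$$

If links report their instantaneous flows, then $\theta_p^\ell=\theta_p$. The coefficients are unknown to the nodes and may depend on the trajectory.

*Settling condition with parameters $(\tau,\epsilon)$:* Here $\tau\ge1$ is an integer. Each array $\theta$ in (3.4), (3.5) takes values in $[0,1]$ and satisfies, for every $k$,

$$\lim_{n\to\infty}\theta(n,k)=0,\qquad\sum_{n\ge k+\tau}|\theta(n+1,k)-\theta(n,k)|\le\epsilon.\tag{3.6}$$

The limit need not be uniform in $k$. Two cases are of particular interest.

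1) *Monotone transients.* If $\theta(n,k)$ decreases to zero as $n$ grows, (3.6) says only that $\theta(k+\tau,k)\le\epsilon$.

2) *Summable transients.* If $\theta(n,k)\le\phi(n-k)$ and $\sum_j\phi(j)<\infty$, then (3.6) holds for any $\epsilon>0$ once $\tau$ is large. Monotonicity is not needed.

Both models in [1] belong to case 2). In the first,

$$x_p(n)=a_p(n)\bar x_p(n)+(1-a_p(n))x_p(n-1),\qquad0<\alpha\le a_p(n)\le1,$$

so that $\theta_p(n,k)=\prod_{m=k+1}^n(1-a_p(m))\le(1-\alpha)^{n-k}$. In the second, $x_p(n)$ is an average of past desired flows with geometrically bounded weights, and $\theta_p(n,k)$ is the total weight of the times up to $k$. The bounded measurement window of [1] is absorbed in $C$.

**Theorem 3.1:** There are positive constants $\epsilon^*$, $c$, $K$, depending only on the network and its paths, on $B$, and on $\Delta/\delta$, with the following property. Suppose that, in the model above, the settling condition holds with parameters $(\tau,\epsilon^*)$ and

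$$\gamma L(\tau+C)\le c\,\delta.\tag{3.7}$$

Then $\bar x(n)$ and $x(n)$ converge to the same minimizer of $D$ over $G$, and

$$\sum_{n=0}^\infty\|\bar x(n+1)-\bar x(n)\|\le K(R+V_0).\tag{3.8}$$

By case 2), this contains Theorem 3.1 of [1]. In the first model of [1] one may take $\tau$ of order $1/\alpha$, which recovers the step size proportional to $\alpha$ found there. Case 1) gives the following.

**Corollary 3.1:** In the model above, suppose that

$$x_w(n)=\sum_{j\ge0}\pi_w(j)\,\bar x_w(n-j),\qquad\tilde F^\ell(n)=\sum_{j\ge0}\pi^\ell(j)\,\big(Ex(n-j)\big)^\ell,$$

where the age distributions $\pi_w$ and the measurement weights $\pi^\ell$ are arbitrary probability distributions on $\{0,1,\dots\}$. Then the conclusions of Theorem 3.1 hold for all sufficiently small $\gamma$.

Two examples show what cannot be removed from (3.6). In both, every OD pair has unit rate and two paths, one through each of two links of cost $F^2/2$. All other links are free. We take $M_w=I$, $C=0$, and instantaneous reports. Let $\xi_w+\frac12$ and $\bar\xi_w+\frac12$ be the actual and desired flows on the first path. Then (3.2) subtracts $\gamma\sum_{w'}\xi_{w'}(n)$ from $\bar\xi_w(n)$ and truncates to $[-\frac12,\frac12]$. A routing is optimal exactly when $\sum_w\xi_w=0$.

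*Example 1 (the slow fraction must be small):* Take one OD pair that updates at every time, any $\gamma>0$, and $\frac12<\epsilon\le1$. A fraction $\epsilon$ of the circuits is renewed only at times $0=m_0<m_1<\cdots$, and the rest at every step:

$$\xi(n)=(1-\epsilon)\bar\xi(n)+\epsilon\bar\xi(m_i),\qquad m_i\le n<m_{i+1}.$$

These transients are monotone, and (3.6) holds with parameters $(1,\epsilon)$. Start from $\bar\xi(0)=\frac12$. Until time $m_1$ we have $\xi\ge\epsilon-\frac12$, so $\bar\xi$ reaches $-\frac12$ if we wait long enough. Let $m_1$ be that time, and repeat symmetrically. Then $|\xi(n)|\ge\epsilon-\frac12$ for all $n$. Hence $\epsilon^*$ cannot exceed $\frac12$ for this network.

*Example 2 (variation cannot be replaced by size):* Let $\phi:\{1,2,\dots\}\to[0,1]$ be nonincreasing with $\sum_j\phi(j)=\infty$, and let $\gamma>0$. We construct a run with finite memory and $\theta(n,k)\le\phi(n-k)$ whose cost stays away from the minimum.

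Choose $N$ with $\sum_{j=1}^N\phi(2j)\ge9+3/\gamma$, and put $h=1/(4N)$ and $n_0=2N$. There are two OD pairs, updating at even and at odd times, respectively. Let $\bar\xi_1$ start at zero, make $N$ steps $+h$, then $N$ steps $-h$, and so on periodically. Let $\bar\xi_2(n)=-\bar\xi_1(n-1)$. This trajectory obeys (3.2) provided that $\xi_1+\xi_2=\pm h/\gamma$, with the appropriate sign, at each $n\ge n_0$. Since $|\bar\xi_1+\bar\xi_2|\le h$, it suffices to show that the lag $(\xi_1+\xi_2)-(\bar\xi_1+\bar\xi_2)$ can take any value of modulus at most $h(1+1/\gamma)$.

Let $u(k)=\bar\xi_1(k+1)-\bar\xi_1(k)$ and $S_i=\sum_{j=1}^i\phi(j)u(n-j)$. The nonzero terms of $S_{2N}$ change sign at most once. Hence some $i\le2N$ has

$$|S_i|\ge\frac h3\sum_{j=1}^N\phi(2j)\ge h(3+1/\gamma).$$

For one of the pairs, set $\theta(n,n-j)=\beta\phi(j)$ for $j\le i$, where $\beta\in[0,1]$. Set all other coefficients at time $n$ to zero. The actual flows are then averages of past desired flows. The first pair gives the lag $-\beta S_i$. The second gives $\beta S_i'$, where $S_i'=\sum_{j\le i}\phi(j)u(n-j-1)$ differs from $S_i$ by at most $2h$. All the required values are therefore attained.

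Thus, for a nonincreasing $\phi$, the bound $\theta(n,k)\le\phi(n-k)$ by itself guarantees a safe step size if and only if $\phi$ is summable. For monotone transients, $\phi(j)\to0$ is enough.

## IV. TIME-VARYING INPUT RATES

It is conjectured in [1] that the algorithm stays near the optimum when the input traffic is nearly stationary. We prove a deterministic, time-average version of this statement.

Let the rates be $r_w(n)>0$, with $\sum_wr_w(n)\le R$. Let $G(n)$ be the corresponding feasible set, $D^*(n)$ the minimum of $D$ over it, and

$$\nu(n)=\sum_w|r_w(n+1)-r_w(n)|.$$

The desired flows satisfy $\bar x(n)\in G(n)$. At time $n$, the origin of $w$ applies (3.2) with $G_w(n)$ if $n\in T_w$. Whether or not it does so, the resulting vector is multiplied by $r_w(n+1)/r_w(n)$, which preserves the routing fractions. Equations (3.3)–(3.5) are retained, so the carried traffic may lag behind the offered traffic.

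**Theorem 4.1:** The constants of Theorem 3.1 can be chosen so that, under (3.7) and the settling condition with parameters $(\tau,\epsilon^*)$, the following hold.

a) For every $N$,

$$\sum_{n<N}\|s(n)\|\le K\Big(R+V_0+\sum_{n<N+B}\nu(n)\Big).\tag{4.1}$$

b) Suppose also that each array $\theta(n,k)$ is nondecreasing in $k$, so that flows and reports are averages of past values, and that $\theta(n,k)\le\phi(n-k)$. Let $\bar\nu=\limsup_NN^{-1}\sum_{n=0}^{N-1}\nu(n)$. Then, for every integer $Q\ge1$,

$$\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}|D(x(n))-D^*(n)|\le K'\Big[\bar\nu\Big(1+\sum_{j=1}^{Q-1}\phi(j)\Big)+\phi(Q)\Big].\tag{4.2}$$

The constant $K'$ depends only on the network, its paths and costs, and on $R,\gamma,B,C,\delta,\Delta$.

Under these hypotheses the average error is $O(\bar\nu)$ if $\phi$ is summable. It is $O(\bar\nu^{a})$ if $\phi(j)=j^{-a}$ with $0<a<1$, as one sees by taking $Q$ near $1/\bar\nu$.

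## V. CONCLUSIONS

With bounded asynchronism and smooth convex costs, gradient projection routing does not need geometric settling. If the transients decrease monotonically to zero, the step size can be matched to the bulk of the traffic, and a small remainder may settle arbitrarily slowly.

We have not obtained a convergence rate or usable values of $\epsilon^*$ and $c$. We do not know whether $\epsilon^*$ must decrease with the size of the network. Our model also treats traffic as a fluid, and the fluctuations caused by individual circuits would need a separate analysis.

## APPENDIX

### A. A Length Bound for Interrupted Descent

Let $\mathcal L$ be a subspace of $\mathbb R^m$, and call its translates *slices*. Let $\Phi(z)=\sum_{i=1}^m\Phi^i(z^i)$, where each $\Phi^i$ is continuously differentiable and strongly convex on $\mathbb R$. For $v\in[0,\infty]$, define

$$\Psi(z)=\Phi(z)-\min_{z+\mathcal L}\Phi,\qquad d_v(z)=\min\{\|q-z\|:\ q\in z+\mathcal L,\ \Psi(q)\le v\}.$$

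Let $0<\sigma\le1$. A *$\sigma$-chain* $Z$ is a sequence $z_0,\dots,z_n$ in which each step, of length $l_k=\|z_{k+1}-z_k\|$, is labeled a *jump* or a *descent*. Steps of length zero are discarded. Jumps are arbitrary. A descent carries a *level* $v_k$ and satisfies

$$z_{k+1}-z_k\in\mathcal L,\qquad\Psi(z_{k+1})\le v_k,\qquad d_{v_k}(z_k)\ge\sigma l_k.$$

Let $\Lambda(Z)$ be the total length of the steps and $\eta(Z)$ that of the jumps. Let $v(Z)$ be the lowest level, or $\infty$ if there is no descent, and let $d(Z)=d_{v(Z)}(z_0)$.

**Proposition A.1:** There is a constant $A$, depending only on $\mathcal L\subset\mathbb R^m$ and $\sigma$, such that every $\sigma$-chain satisfies

$$\Lambda(Z)\le A\big(d(Z)+\eta(Z)\big),\qquad d(Z)\le A\max_k\|z_k-z_0\|.$$

In particular, $A$ does not depend on $\Phi$. We first derive the theorems, and prove the proposition in Part C.

### B. Proofs of the Routing Results

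*Proof of Theorem 3.1:* Here $A$ denotes various constants that depend only on the network and its paths, $B$, and $\Delta/\delta$. Assume (3.6) with $\epsilon\le1$, and let $V(N)=\sum_{k<N}\|s(k)\|$.

The contribution of old updates to the reports is

$$b^\ell(n)=-\sum_{p\ni\ell}\ \sum_{k\le n-\tau}\theta_p^\ell(n,k)s_p(k).$$

By (3.6), $\theta_p^\ell(k+\tau,k)\le\epsilon$. The coefficient of $s_p(k)$ in $b^\ell(n)$ therefore has total variation at most $2\epsilon$ as a function of $n$. Hence

$$\sum_{n<N}\|b(n+1)-b(n)\|\le A\epsilon V(N),\qquad\|\tilde F(n)-E\bar x(n)-b(n)\|\le A\sum_{n-\tau<k<n}\|s(k)\|.\tag{A.1}$$

Let $n_j=n_0+jB$, and call $[n_j,n_{j+1})$ the $j$th period. Put

$$f_j(y)=\sum_\ell D^\ell\big((Ey+b(n_j))^\ell\big),\qquad\lambda^j=\nabla f_j(\bar x(n_j)),$$

$$\omega_j=\sum_{k=n_j-C-\tau}^{n_{j+1}-1}\big(\|s(k)\|+\|b(k+1)-b(k)\|\big).$$

By (3.3) and (A.1), $\|\lambda(n)-\lambda^j\|\le AL\omega_j$ throughout the period.

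Now rerun the period from $y(n_j)=\bar x(n_j)$, with the same update times and matrices, but with $\lambda^j$ in place of $\lambda(n)$. Denote the iterates by $y(n)$ and the final one by $y^j$. Let $\zeta_j^2$ be the sum of the squared step lengths of this run. The update (3.2) is the projection of $\bar x_w-\gamma M_w^{-1}\lambda_w$ on $G_w$ in the norm defined by $M_w$, and this projection has Lipschitz constant at most $\sqrt{\Delta/\delta}$. Therefore

$$\|y(n)-\bar x(n)\|\le A\gamma L\omega_j/\delta,\qquad n_j\le n\le n_{j+1}.\tag{A.2}$$

Let $q\in G$. In the minimization defining the first update of $y_w$, compare with $q_w$. In the later ones, compare with the current point. Adding all these inequalities gives

$$\langle\lambda^j,y^j-q\rangle\le\frac\Delta{2\gamma}\|q-\bar x(n_j)\|^2-\frac\delta{2\gamma}\zeta_j^2.$$

We have $\|y^j-\bar x(n_j)\|^2\le B\zeta_j^2$, and $f_j$ is convex with an $L\|E\|^2$-Lipschitz gradient. If $c$ is small, (3.7) gives $\gamma L\|E\|^2B\le\delta/2$, and so

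$$f_j(y^j)\le f_j(q)+\frac\Delta{2\gamma}\|q-\bar x(n_j)\|^2-\frac\delta{4\gamma}\zeta_j^2.$$

Consequently, every $q\in G$ with $f_j(q)\le f_j(y^j)$, including $q=y^j$, satisfies

$$\|q-\bar x(n_j)\|\ge\sqrt{\frac{\delta}{2\Delta}}\;\zeta_j\ge\sqrt{\frac{\delta}{2\Delta B}}\;\|y^j-\bar x(n_j)\|.\tag{A.3}$$

We next form a chain in the space of pairs $z=(y,F)$. Let

$$\mathcal L=\Big\{(y,Ey):\ \sum_{p\in P_w}y_p=0\ \text{ for all }w\Big\},$$

$$z_j=\big(\bar x(n_j),\,E\bar x(n_j)+b(n_j)\big),\qquad z_j'=\big(y^j,\,Ey^j+b(n_j)\big).$$

Let $\Phi_\infty(z)=\sum_\ell D^\ell(F^\ell)$ if $y\ge0$, and $\Phi_\infty(z)=\infty$ otherwise. By (A.3), there is $\sigma=1/A$ such that every point of $z_j+\mathcal L$ at which $\Phi_\infty\le\Phi_\infty(z_j')$ is at distance at least $2\sigma\|z_j'-z_j\|$ from $z_j$.

Fix $N$, and consider the functions

$$\Phi_i(z)=\sum_\ell D^\ell(F^\ell)+i\sum_p\min\{y_p,0\}^2+\|z\|^2/i.$$

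For large $i$, each nonzero step $z_j\to z_j'$ with $j<N$ is a descent for $\Phi_i$, with parameter $\sigma$ and level $\Psi(z'_j)$. Otherwise, for some $j$ and infinitely many $i$, there would be $q_i\in z_j+\mathcal L$ within $\sigma\|z'_j-z_j\|$ of $z_j$ such that $\Phi_i(q_i)\le\Phi_i(z_j')$. A limit point $q$ would satisfy $\Phi_\infty(q)\le\Phi_\infty(z_j')$, a contradiction.

Label the steps $z_j'\to z_{j+1}$ as jumps, and write $V=V(n_N)$. By (A.1), the chain has diameter at most $A(R+\epsilon V)$, and $\sum_{j<N}\omega_j\le A(\tau+C)V$. By (A.1) and (A.2), the jumps have total length at most $A(\epsilon+\gamma L(\tau+C)/\delta)V$. By (A.2) and (A.3), the actual steps in period $j$ have total length at most $A(\|z_j'-z_j\|+\gamma L\omega_j/\delta)$. Proposition A.1 now yields

$$V\le V_0+AR+A\Big(\epsilon+\frac{\gamma L(\tau+C)}\delta\Big)V.\tag{A.4}$$

Choose $\epsilon^*$ and $c$ so that $A(\epsilon^*+c)\le\frac12$. Since $V$ is finite and $N$ is arbitrary, (3.8) follows.

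In particular, $\bar x(n)$ converges to some $x^*\in G$. Dominated convergence in (3.4) and (3.5) gives $x(n)\to x^*$ and $\tilde F(n)\to Ex^*$. Hence $\lambda(n)\to\nabla D(x^*)$. For $n\in T_w$, the optimality condition for (3.2) is

$$\big\langle\lambda_w(n)+M_w(n)s_w(n)/\gamma,\ q-\bar x_w(n+1)\big\rangle\ge0,\qquad q\in G_w.$$

Letting $n\to\infty$ in $T_w$ and summing over $w$, we obtain $\langle\nabla D(x^*),q-x^*\rangle\ge0$ for all $q\in G$. By convexity, $x^*$ is optimal. □

*Proof of Corollary 3.1:* Let $X_w$ and $Y^\ell$ be independent, with distributions $\pi_w$ and $\pi^\ell$. For $p\in P_w$, (3.4) and (3.5) hold with

$$\theta_p(n,k)=\Pr(X_w\ge n-k),\qquad\theta_p^\ell(n,k)=\Pr(X_w+Y^\ell\ge n-k).$$

These finitely many arrays decrease to zero as $n-k$ grows. Choose $\tau$ so that all of them are at most $\epsilon^*$ when $n-k=\tau$. □

*Proof of Theorem 4.1:* a) With the other data fixed, the minimizer in (3.2) is continuous in $r_w$. When its support is $I$, it agrees with an affine function of $r_w$ of slope $M_I^{-1}\mathbf 1/\langle\mathbf 1,M_I^{-1}\mathbf 1\rangle$, where $M_I$ is the corresponding principal submatrix of $M_w$. This slope has norm at most $\Delta/\delta$. As there are finitely many supports, the minimizer is $(\Delta/\delta)$-Lipschitz in $r_w$. Also, the rescaling at time $n$ moves the desired flows by at most $\nu(n)$.

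In the proof of Theorem 3.1, rerun period $j$ with the fixed feasible set $G(n_j)$ and without rescaling. By the preceding remarks, (A.2) holds with the additional term $A\sum_{n_j\le n<n_{j+1}}\nu(n)$. Inequality (A.3) holds for $q\in G(n_j)$. The subspace $\mathcal L$ and the functions $\Phi_i$ do not involve the rates, so the chain is formed as before. The right side of (A.4) gains the term $A\sum_{n<n_N}\nu(n)$, and (4.1) follows.

b) Since $0\le\bar x_p\le R$ and $\theta(n,\cdot)$ is nondecreasing, summation by parts gives $|\sum_{k\le n-Q}\theta(n,k)s_p(k)|\le R\phi(Q)$. Thus $\|x(n)-\bar x(n)\|$ and $\|\tilde F(n)-E\bar x(n)\|$ are at most $K'e(n)$, where

$$e(n)=\|s(n)\|+\nu(n)+\sum_{j=1}^{Q-1}\phi(j)\|s(n-j)\|+\phi(Q).$$

Fix $n\ge n_0$, let $x^*$ minimize $D$ over $G(n)$, and put $\bar e(n)=\sum_{m=n-C}^{n+B-1}e(m)$. For each $w$, choose $m\in T_w\cap[n,n+B)$. Let $y_w$ be the minimizer in (3.2) at time $m$, and let $q=x_w^*r_w(m)/r_w(n)$. Since $\|y_w-\bar x_w(m)\|\le e(m)$, the optimality condition gives $\langle\lambda_w(m),y_w-q\rangle\le K'e(m)$.

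The vectors $\lambda_w(m)$, $y_w$, $q$ are bounded. They lie within $K'\bar e(n)$ of $\nabla_wD(\bar x(n))$, $\bar x_w(n)$, $x_w^*$, respectively. Therefore

$$0\le D(\bar x(n))-D^*(n)\le\langle\nabla D(\bar x(n)),\bar x(n)-x^*\rangle\le K'\bar e(n).$$

Moreover, $|D(x(n))-D(\bar x(n))|\le K'e(n)$. Averaging over $n$ and using (4.1) gives (4.2). □

### C. Proof of Proposition A.1

This part does not use the notation of the routing model. The letter $A$ denotes various constants, at least 1, that depend only on $\mathcal L\subset\mathbb R^m$ and $\sigma$. A subscript indicates a further dependence. A *segment* of a chain is a run of consecutive steps, and $\mathcal B(z,\rho)$ is a closed ball in $\mathbb R^m$.

Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections on $\mathcal L$ and $\mathcal L^\perp$. Put $u=\nabla\Phi$ and $g=\|\Pi u\|$. Let $\mathcal U$ consist of the unit coordinate vectors and their negatives. For $a\in\mathcal U$, the number $\langle a,u(z)\rangle$ is a strictly increasing function of $\langle a,z\rangle$ alone. Given a reference point $z^*$, put $\tilde u=u-u(z^*)$. Integration in each coordinate gives, for $\xi\in\mathcal L$,

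$$\Psi(q+\xi)\le\Psi(q)+g(z^*)\|\xi\|+\sum_{a\in\mathcal U}\int_0^{\langle a,\xi\rangle^+}\langle a,\tilde u(q+\rho a)\rangle\,d\rho.\tag{A.5}$$

We shall use Hoffman's bound [22]: the distance from a point to a nonempty polyhedron $\{\xi:M\xi\le b\}$ is at most a constant, depending only on $M$, times the largest violation of a constraint at that point.

**Lemma 1:** There is $\kappa\ge1$, depending only on $\mathcal L$, such that:

a) if $z-z'\in\mathcal L$, then $\|u(z)-u(z')\|\le\kappa(g(z)+g(z'))$;

b) for all $q,z$, there is $q'\in z+\mathcal L$ with $\Pi u(q')=\Pi u(q)$ and $\|q'-q\|\le\kappa\|\Pi^\perp(q-z)\|$;

c) for all $q,z$, there is $q'\in z+\mathcal L$ with $\Psi(q')\le\Psi(q)$ and $\|q'-q\|\le\kappa\|\Pi^\perp(q-z)\|$.

*Proof:* For each sign pattern in $\{-,0,+\}^m$ that occurs in $\mathcal L$, fix $\xi\in\mathcal L$ with that pattern and with nonzero entries of modulus at least 1. Any $y$ with the same pattern satisfies $\|y\|\le\langle\xi,y\rangle\le\|\xi\|\,\|\Pi y\|$. There are finitely many patterns, and the same argument applies to $\mathcal L^\perp$.

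Part a) follows because $u(z)-u(z')$ has the pattern of $z-z'$. For b), let $q'$ minimize $\Phi-\langle u(q),\cdot\rangle$ over $z+\mathcal L$. Then $q'-q$ has the pattern of $u(q')-u(q)\in\mathcal L^\perp$.

For c), let $S=q+\mathcal L$ and $S'=z+\mathcal L$, and let $\rho$ be the distance between them. For $p\in\mathcal L$, put $\psi_S(p)=\max_{y\in S}\{\langle p,y\rangle-\Psi(y)\}$. This function vanishes at $0$. Its gradient at $p$ is $\Pi y$, where $y\in S$ and $\Pi u(y)=p$. By b), $|\psi_S(p)-\psi_{S'}(p)|\le\kappa\rho\|p\|$.

Let $v=\Psi(q)$. If $v=0$, use b). Otherwise, let $\tilde q$ be the orthogonal projection of $q$ on $S'$, and let $q'$ be the point of $S'\cap\{\Psi\le v\}$ nearest to $\tilde q$. If $q'\ne\tilde q$, then $\Psi(q')=v$, and $p=\Pi u(q')$ is a positive multiple of $\tilde q-q'$. Hence

$$\|p\|\,\|\tilde q-q'\|=(\langle p,q\rangle-v)-(\langle p,q'\rangle-v)\le\psi_S(p)-\psi_{S'}(p)\le\kappa\rho\|p\|.$$

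Thus $\|q'-q\|\le(\kappa+1)\rho$, and we increase $\kappa$ by 1. □

By c), $d_v$ is $2\kappa$-Lipschitz. Since $d_{v(Z)}$ vanishes at some point of $Z$, this proves the second inequality of the proposition.

Let $y(z,\rho)$ minimize $\Psi$ over $(z+\mathcal L)\cap\mathcal B(z,\rho)$. Let $\mu(z,\rho)$ and $t(z,\rho)$ be the values of $\Psi$ and $g$ at that point. For $\rho>0$, optimality gives $\Pi u(y)=t(z,\rho)(z-y)/\rho$, with $\|z-y\|=\rho$ unless $t(z,\rho)=0$. By convexity,

$$\Psi(q)\ge\mu(z,\rho)+t(z,\rho)(\rho-\|q-z\|),\qquad q\in z+\mathcal L.$$

So $-t(z,\rho)$ is a subgradient of the convex function $\mu(z,\cdot)$, and

$$\mu(z,\rho)=\Psi(z)-\int_0^\rho t(z,\rho')\,d\rho'.\tag{A.6}$$

Note that $\mu(z,\rho)\ge v$ if $0<\rho\le d_v(z)$. Define the *slope* of a descent as $t_k=t(z_k,\sigma l_k)$. Using Lemma 1c), we obtain

$$\Psi(q)\ge v_k+t_k\big(\sigma l_k-2\kappa\|q-z_k\|\big)\qquad\text{for all }q\in\mathbb R^m.\tag{A.7}$$

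**Lemma 2:** A $\sigma$-chain with at most $N$ descents satisfies $\Lambda\le Ad+A_N\eta$, where $A$ does not depend on $N$.

*Proof:* Suppose first that there are no jumps, so that the chain lies in one slice. Let $z^*$ minimize $\Phi$ on it. By Lemma 1a), $\|\tilde u\|\le\kappa g$ on the slice. Let $q$ attain the minimum defining $d=d(Z)$.

Put $s_k=\sum_{j<k}l_j$. For $s_k\le s<s_{k+1}$, let $y(s)=y(z_k,\sigma(s-s_k))$ and $t(s)=g(y(s))>0$. Since $\mu(z_k,\sigma l_k)\ge v_k\ge\max\{\Psi(z_{k+1}),\Psi(q)\}$, (A.6) gives

$$\Psi(y(s))-\Psi(q)\ge\Gamma(s):=\sigma\int_s^\Lambda t(s')\,ds'>0.$$

Also, $\|y(s)-q\|\le d+s$.

For $a\in\mathcal U$, let $W_a(\rho)=\int_0^\rho\langle a,\tilde u(q+\rho'a)\rangle^+d\rho'$. This function is convex and unbounded, and its derivative is positive wherever $W_a>0$. Define $\rho_a(s)>0$ by $W_a(\rho_a(s))=\Gamma(s)/m$. Then $\rho_a$ is decreasing and locally Lipschitz on $[0,\Lambda)$. At most $m$ terms of the sum in (A.5) are nonzero, so the sets

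$$S_a=\{s:\ \rho_a(s)\le\langle a,y(s)-q\rangle\}$$

cover $[0,\Lambda)$. On $S_a$ we have $\rho_a(s)\le d+s$ and $W_a'(\rho_a(s))\le\kappa t(s)$. The latter implies $\rho_a'\le-\sigma/(m\kappa)$ almost everywhere on $S_a$. Hence the measure of a nonempty $S_a$ is at most $(m\kappa/\sigma)(d+\inf S_a)$.

Order the nonempty sets by their infima. Each infimum is at most the total measure of the preceding sets. By induction,

$$d+\Lambda\le d\,(1+m\kappa/\sigma)^{2m}.$$

In the general case we construct a chain without jumps in $z_0+\mathcal L$. Let $y_0=z_0$ and $e_k=\|y_k-z_k\|+\kappa\eta$. Keep step $k$ if it is a descent with $\sigma l_k\ge4\kappa e_k$. In that case, since $\|\Pi^\perp(z_{k+1}-z_0)\|\le\eta$, Lemma 1c) provides $y_{k+1}\in z_0+\mathcal L$ within $\kappa\eta$ of $z_{k+1}$ with $\Psi(y_{k+1})\le v_k$. Then

$$d_{v_k}(y_k)\ge\sigma l_k/2,\qquad l_k/2\le\|y_{k+1}-y_k\|\le2l_k.$$

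If step $k$ is not kept, set $y_{k+1}=y_k$.

The $y_k$ form a $(\sigma/4)$-chain without jumps, so the kept steps have total length at most $Ad$. At a jump, $e_k$ grows by at most $l_k$. At a discarded descent it grows by a factor of at most $1+4\kappa/\sigma$, and after a kept one it is at most $2\kappa\eta$. Thus $e_k\le A_N\eta$ for all $k$, and the discarded steps have total length at most $A_N\eta$. □

It remains to remove the dependence on $N$. The next lemma lets us merge many descents into one.

**Lemma 3:** Let $K\ge1$ and $e\ge\eta(Z)$. Suppose that every terminal segment $Z'$ of a chain $Z$, including $Z$ itself, satisfies $\Lambda(Z')\le Kd(Z')+e$.

a) If $z_j$ minimizes $\Psi$ among the points of $Z$, then $\|z_n-z_j\|\le e$.

b) There is a $1/(4K)$-chain $Z^*$, with the same endpoints and at most one descent, such that

$$v(Z^*)\ge v(Z),\qquad\eta(Z^*)\le2\kappa e,\qquad\tfrac13\Lambda(Z^*)\le\Lambda(Z)\le K\Lambda(Z^*)+2\kappa e.$$

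*Proof:* The terminal segment starting at $z_j$ has $d=0$, which gives a). If $\Lambda=\Lambda(Z)\le2\kappa e$, let $Z^*$ be a single jump. Otherwise, $d(Z)\ge(\Lambda-e)/K\ge\Lambda/(2K)$. By Lemma 1c), there is $y\in z_0+\mathcal L$ within $\kappa e$ of $z_j$ with $\Psi(y)\le v(Z)$. Then $d(Z)\le\|y-z_0\|\le2\Lambda$. Let $Z^*$ descend from $z_0$ to $y$, with level $v(Z)$, and then jump to $z_n$. □

Call $a\in\mathcal U$ *flat* on a set if

$$\langle a,u(y')-u(y)\rangle<2\kappa g(y)\qquad\text{for all }y,y'\text{ in the set}.$$

Given $J\subset\mathcal U$, let $h(z)$ be the least $\rho\ge0$ such that no $a\notin J$ is flat on $\mathcal B(z,\rho)$. It exists by compactness, since no direction is flat on a ball containing a zero of $g$. The function $h$ is 1-Lipschitz, and it vanishes if $J=\mathcal U$. For a chain $Z$, put

$$h_k=h(z_k)+h(z_{k+1}),\qquad e(Z)=\eta(Z)+\sum_{\text{descents }k}h_k.$$

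If a segment $Z'$ starts at $z'$ and $\lambda\ge1$, then $\mathcal B(z',\lambda\Lambda(Z'))\subset\mathcal B(z_0,\lambda\Lambda(Z))$. The flatness hypotheses below are therefore inherited by segments.

**Lemma 4:** If every $a\in J$ is flat on $\mathcal B=\mathcal B(z_0,2\Lambda(Z))$, then the $\sigma$-chain $Z$ satisfies $\Lambda(Z)\le A(d(Z)+e(Z))$.

*Proof:* Let $\chi(\xi)=\sum_{a\notin J}\langle a,\xi\rangle^+$.

*Step 1.* We show that every descent satisfies

$$\min\{\chi(z_{k+1}-z_k),\ \chi(z_k-z_{k+1})\}\le Ah_k.\tag{A.8}$$

Denote its two endpoints by $z,z'$. Let $q$ minimize $g$ over $\mathcal B(z,h(z))\cup\mathcal B(z',h(z'))$, and choose the names so that $q$ lies in the second ball. For $a\notin J$, the first ball contains $y,y'$ with $\langle a,u(y')-u(y)\rangle\ge2\kappa g(y)$. By Lemma 1b), there is $q'\in y+\mathcal L$ within $\kappa h_k$ of $q$ with $g(q')=g(q)\le g(y)$. By Lemma 1a), $\langle a,u(q')\rangle\le\langle a,u(y')\rangle$, and so $\langle a,q'\rangle\le\langle a,y'\rangle$. Hence $\langle a,z'-z\rangle\le(1+\kappa)h_k$, which proves (A.8).

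If $J$ is empty, (A.8) proves the lemma. Otherwise, let $z^*$ minimize $g$ over $\mathcal B$, and put $g_0=g(z^*)$. Flatness gives $g_0>0$ and

$$\langle a,\tilde u(y)\rangle<2\kappa g_0,\qquad a\in J,\ y\in\mathcal B.\tag{A.9}$$

All slopes are at least $g_0$. Put $c_1=\sigma/(4\sqrt m)$. Call a descent *steep* if $t_k\ge Hg_0$, where $H\ge2\kappa/c_1$ will be fixed in Step 3. Until then, the constants $A$ do not depend on $H$.

*Step 2.* We show that for every steep descent there is $a_k\notin J$ with

$$\langle a_k,\tilde u(z_k)\rangle>c_1t_k,\qquad\langle a_k,z_k-z_{k+1}\rangle\ge l_k/A,\qquad\chi(z_{k+1}-z_k)\le Ah_k.\tag{A.10}$$

Let $\xi=z_k-z_{k+1}$ and $I=\{a:\langle a,\tilde u(z_k)\rangle>c_1t_k\}$. By (A.9), $I$ is disjoint from $J$. Let $\xi'$ be the point nearest to $\xi$ in the polyhedron

$$\big\{\xi'\in\mathcal L:\ \langle a,\xi'\rangle\le0\ \ (a\in I),\quad\langle a,\xi'\rangle\le\langle a,\xi\rangle^+\ \ (a\notin I)\big\},$$

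which contains $0$. Each coordinate of $\xi'$ lies between $0$ and the corresponding coordinate of $\xi$. When (A.5) is applied to $z_{k+1}$ and $\xi'$, only directions outside $I$ contribute, and their integrands are at most $c_1t_k$. Thus

$$\Psi(z_{k+1}+\xi')\le v_k+(g_0+c_1\sqrt m\,t_k)l_k\le v_k+\sigma t_kl_k/2.$$

By (A.7), $\|\xi'-\xi\|\ge\sigma l_k/(4\kappa)$. By Hoffman's bound, some $a_k\in I$ has $\langle a_k,\xi\rangle\ge l_k/A$. In particular, $\chi(-\xi)\le\sqrt m\,l_k\le A\chi(\xi)$, so (A.8) gives the last inequality in (A.10).

*Step 3.* We prove the lemma for a segment all of whose descents are steep. In this step only, $z_0,\Lambda,v,d,e$ refer to the segment. We may assume that $d\le\Lambda$. Let $q$ attain the minimum defining $d$. By (A.10),

$$\sum_j\chi(z_{j+1}-z_j)\le Ae,\tag{A.11}$$

where the sum includes the jumps.

Fix a descent $k$. Let $\xi$ be the projection of $z_k-z_0$ on the cone $\{\xi\in\mathcal L:\chi(\xi)=0\}$. Then $\|\xi\|\le\Lambda$, so $q+\xi\in\mathcal B$. By Hoffman's bound, (A.11), and $\|\Pi^\perp(z_k-z_0)\|\le e$,

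$$\|q+\xi-z_k\|\le\bar e:=d+\|\xi-(z_k-z_0)\|\le A(d+e).$$

Apply (A.5) to $q$ and $\xi$. Only directions in $J$ contribute, and by (A.9) and monotonicity their integrands are at most $2\kappa g_0$. Put $b=\langle a_k,z_0-z_k\rangle$. If $b>\bar e$, the integral for $a=-a_k$ includes the interval $[0,b-\bar e]$. On that interval $\langle a_k,q-\rho a_k\rangle\ge\langle a_k,z_k\rangle$, so the integrand is at most $-c_1t_k$. Combining this with (A.7),

$$v+t_k(\sigma l_k-2\kappa\bar e)\le\Psi(q+\xi)\le v+Ag_0\Lambda-c_1t_k(b-\bar e)^+.$$

Dividing by $t_k\ge Hg_0$, we find

$$\langle a_k,z_0-z_{k+1}\rangle\le b+l_k\le A(d+e+\Lambda/H).$$

On the other hand, (A.10) and (A.11) give

$$\langle a_k,z_0-z_{k+1}\rangle\ge\frac1A\sum_{j\le k:\ a_j=a_k}l_j-Ae.$$

For each direction $a$, apply these two bounds to the last descent with $a_k=a$. Summing over $a$ and adding the jumps gives $\Lambda\le A(d+e+\Lambda/H)$. We now fix $H\ge2A$ and obtain $\Lambda\le2A(d+e)$.

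*Step 4.* Let $k_1<\dots<k_p$ be the descents that are not steep. We may assume that $p\ge1$. Their removal leaves segments $Z_0,\dots,Z_p$, possibly without steps, to which Step 3 applies. Put $e_i=e(Z_i)$ and, for $i\ge1$, $\bar v_i=\min\{v_{k_i},v(Z_i)\}$. We have $\Lambda(Z_0)\le A(d(Z)+e_0)$, and we claim that

$$\begin{aligned}
v_{k_i}-\bar v_i&\ge g_0\big(\Lambda(Z_i)/A-e_i\big),&&1\le i\le p,\\
\bar v_i-v_{k_{i+1}}&\ge g_0\big(\sigma l_{k_{i+1}}-Ae_i\big),&&1\le i<p,\\
v(Z)-v_{k_1}&\ge g_0\big(\sigma l_{k_1}-A(d(Z)+e_0)\big).
\end{aligned}$$

For the first line, Step 3 gives $d(Z_i)\ge\rho:=\Lambda(Z_i)/A-e_i$. There is nothing to prove if $\rho\le0$. Otherwise, apply (A.6) at the first point $z$ of $Z_i$, where $\Psi(z)\le v_{k_i}$ and $\mu(z,\rho)\ge v(Z_i)$.

For the second line, Lemma 3a) provides a point with $\Psi\le\bar v_i$ within $Ae_i$ of $z_{k_{i+1}}$. Use it in (A.7), where the slope lies between $g_0$ and $Hg_0$. For the third line, use in the same way the point attaining $d(Z)$, which is within $d(Z)+\Lambda(Z_0)$ of $z_{k_1}$.

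The left sides add up to $v(Z)-\bar v_p\le0$. Adding the right sides and dividing by $g_0$ proves the lemma. □

*Completion of the proof:* We show by downward induction on $|J|$ that $\Lambda\le A(d+\eta)$ for every $\sigma$-chain such that all $a\in J$ are flat on $\mathcal B(z_0,18\Lambda)$. The case $J=\mathcal U$ follows from Lemma 4, and the case of empty $J$ is the proposition.

Let $J\ne\mathcal U$, and assume the assertion for larger sets. Fix $\beta\in(0,\frac12)$. Constants written $A$ will not depend on $\beta$. Let $s_k=\sum_{j<k}l_j$.

Mark the indices $0$ and $n$. Examine the other indices in order of increasing $h(z_k)$, and mark $k$ if $h(z_k)\le\beta|s_k-s_j|$ for every $j$ already marked. At the end:

1) a marked $k\notin\{0,n\}$ satisfies $h(z_k)\le\beta|s_k-s_j|$ for every other marked $j$;

2) an unmarked $k$ satisfies $h(z_k)>\beta|s_k-s_j|$ for some marked $j$.

Let $W$ be the segment between two consecutive marks, and let $\ell=\Lambda(W)$. Remove its longest initial and terminal segments of length at most $\beta\ell$, and call the remainder $W^\circ$. By 2), $h>\beta^2\ell$ at the interior points of $W^\circ$.

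Single out the first step of $W^\circ$, and every step of $W^\circ$ whose interval $[s_k,s_{k+1}]$ contains an integer multiple of $\beta^2\ell/18$. There are at most $A_\beta$ such steps. Each remaining run starts at an interior point and has length less than $\beta^2\ell/18$. By the definition of $h$, some $a\notin J$ is flat on the ball about its first point whose radius is 18 times its length. The induction hypothesis thus applies to the run and to its terminal segments.

Merge each run by Lemma 3b). This turns $W^\circ$ into a $(1/A)$-chain with at most $A_\beta$ descents and with jumps of total length at most $A\eta(W)$. By Lemma 2, we may apply Lemma 3b) to this whole chain, with $K=A$ and $e=A_\beta\eta(W)$. Finally, restore the two removed segments, labeling all their steps as jumps. We obtain a $(1/A)$-chain $W^*$ with the endpoints of $W$, at most one descent, and $v(W^*)\ge v(W)$. It satisfies

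$$\eta(W^*)\le2\beta\ell+A_\beta\eta(W),\qquad\tfrac19\Lambda(W^*)\le\ell\le A\Lambda(W^*)+A_\beta\eta(W).\tag{A.12}$$

Let $Y$ be the concatenation of all the $W^*$ except the first and the last, if there are any. By 1), $h\le\beta\ell$ at both endpoints of each $W^*$ in $Y$. Since $h$ is 1-Lipschitz, the descent of such a $W^*$ has $h_k\le2\beta\ell+\eta(W^*)$. Hence

$$e(Y)\le A\beta\Lambda+A_\beta\eta.$$

By (A.12), the ball of radius $2\Lambda(Y)$ about the first point of $Y$ lies in $\mathcal B(z_0,18\Lambda)$. Lemma 4 therefore applies to $Y$ and its terminal segments, and we merge $Y$ by Lemma 3b).

Together with the first and last $W^*$, this gives a $(1/A)$-chain $Z^*$ with at most three descents. It satisfies $d(Z^*)\le d$ and

$$\eta(Z^*)\le A\beta\Lambda+A_\beta\eta,\qquad\Lambda\le A\Lambda(Z^*)+A\beta\Lambda+A_\beta\eta.$$

Lemma 2, with $N=3$, now gives

$$\Lambda\le Ad+A\beta\Lambda+A_\beta\eta.$$

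Since $A$ does not depend on $\beta$, we may choose $\beta<1/(2A)$. This completes the induction. □
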